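\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Convergence rates of gradient descent methods with non-diminishing, bounded errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient descent ($GD$) whose gradient errors are bounded by $\eps$, but do not vanish, is known to approach a neighborhood of the critical set. Ramaswamy and Bhatnagar asked how fast it does so. We answer this for smooth non-convex objectives, with no Polyak--\L ojasiewicz condition and no non-degeneracy of the critical points. For almost every $\eps>0$, and for every small $\eps>0$ if the objective is analytic, $GD$ approaches its exact attractor at the rates familiar from strongly convex problems. Convergence is geometric with a constant step-size. With martingale noise and suitable step-sizes of order $1/n$, the almost sure rate is $\sqrt{\log\log n/n}$, and this is optimal for every such objective. For the limiting differential inclusion we give a necessary and sufficient condition for exponential convergence, together with the exact exponent. No such rates hold when $\eps=0$. Finally, we show that stochastic approximation with an arbitrary set-valued mean-field, subject to errors in its argument and its value, has a polynomial rate at almost every error level.
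\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the problem of minimizing a smooth function $f:\R^d\to\R$ when only an estimate of its gradient is available. Gradient descent ($GD$) then takes the form
\begin{equation}\label{eq:gd}
x_{n+1}=x_n-\gamma(n)\big(\nabla f(x_n)+\eps_n+M_{n+1}\big),\qquad \|\eps_n\|\le\eps .
\end{equation}
Here $\gamma(n)$ is the step-size and $M_{n+1}$ is zero-mean noise, possibly absent. Nothing is known about the error $\eps_n$ except its bound. It may come from a finite-difference estimator, an inexact model or an adversary. Ramaswamy and Bhatnagar \cite{RB} studied such recursions through the differential inclusion
\begin{equation}\label{eq:di}
\dot x(t)\in-\nabla f(x(t))+\overline B_\eps(0),
\end{equation}
and gave conditions for stability and for convergence to a neighborhood of the minimum set. They closed with two problems: to find convergence rates for gradient schemes with non-diminishing errors and, more generally, for stochastic approximation with set-valued mean-fields.

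At first sight no general rate can exist. If $\eps=0$ and $f(x)=x^{2m}$ with $m\ge2$, solutions of (\ref{eq:di}) decay like $t^{-1/(2m-2)}$, and flatter functions are slower still. Errors, however, also change the set that is approached. For $\eps>0$ this set is the interval $\{|f'|\le\eps\}$. Since $f''>0$ at its endpoints, it attracts exponentially fast, whatever $m$ is.

We prove that this happens in every dimension and for every smooth objective, at almost every error level. In general the attractor $A$ is neither $\{\|\nabla f\|\le\eps\}$ nor a sublevel set of $f$. Its boundary need not be smooth, and $\dist(x(t),A)$ need not decrease. The proof rests on a geometric fact: wherever a solution can rest on $\partial A$, the gradient is an eigenvector of the Hessian with a non-negative eigenvalue. Sard's theorem makes this eigenvalue positive for almost every $\eps$. Everywhere else on $\partial A$, the objective decreases. As a result, $\dist(x,A)\,e^{\kappa f(x)}$ decays exponentially near $A$ when $\kappa$ is large.

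\subsection{Our contributions}
\textbf{(1)} We determine the exact exponential rate at which (\ref{eq:di}) approaches its attractor, and exactly when this rate is positive (Theorem~\ref{thm:flow}). It is positive for almost every $\eps$ if $f\in C^{d+1}$, and for all small $\eps>0$ if $f$ is analytic.\\
\textbf{(2)} At such levels, (\ref{eq:gd}) converges almost surely at the rate of the law of the iterated logarithm. We also obtain this rate for the limit set around an individual minimum (Theorem~\ref{thm:sa}).\\
\textbf{(3)} With any constant step-size below the usual threshold and no martingale noise, convergence is geometric, uniformly over all error sequences (Theorem~\ref{thm:const}).\\
\textbf{(4)} The stochastic rate is attained for every objective (Theorem~\ref{thm:lower}).\\
\textbf{(5)} For general set-valued mean-fields we prove a slower polynomial rate at almost every error level (Theorem~\ref{thm:general}).

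\section{Definitions used in this paper}\label{sec:def}
\noindent
\textit{\textbf{[$\eps$-path, excess]}} An $\eps$-path is an absolutely continuous solution of (\ref{eq:di}). More generally, a path has \emph{excess} $\rho(\cdot)\ge0$ if $\|\dot x+\nabla f(x)\|\le\eps+\rho(t)$ almost everywhere. Along such a path,
\begin{equation}\label{eq:descent}
\tfrac{d}{dt}f(x)\le-\|\nabla f(x)\|\,\big(\|\nabla f(x)\|-\eps-\rho\big).
\end{equation}
\textit{\textbf{[Nearly critical set]}} $S_\eps:=\{x:\|\nabla f(x)\|\le\eps\}$. These are the points at which an $\eps$-path can wait.
\\
\textit{\textbf{[Future and past]}} The future $E^+$ of a set $E$ is the closure of the set of points on $\eps$-paths that start in $E$. The past $E^-$ is defined in the same way with paths that end in $E$. It is the future of $E$ for the objective $-f$. No $\eps$-path leaves $E^+$, because solutions with a given error function depend continuously on their starting point.
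\\
\textit{\textbf{[Attractor]}} $\mathcal A_\eps:=S_\eps^+$. Since paths can wait in $S_\eps$, any closed set that uniformly attracts the $\eps$-paths starting in $S_\eps$ contains $\mathcal A_\eps$. Thus no uniform rate can hold for a smaller closed set.
\\
\textit{\textbf{[Trap]}} A trap is a non-empty closed set $A$ such that no $\eps$-path leaves $A$ and $A\cap S_\eps$ is relatively open in $S_\eps$. The attractor is always a trap. The \emph{exponent} of a trap is
\[
\lambda(A):=\min\big\{\|\nabla^2f(y)\nabla f(y)\|/\eps\ :\ y\in\partial A\cap S_\eps\big\},\qquad\min\emptyset:=\infty .
\]
\textit{\textbf{[Regular level]}} Let $\lambda_\eps$ be the minimum of $\|\nabla^2f\,\nabla f\|/\eps$ over $\{\|\nabla f\|=\eps\}$. The level $\eps>0$ is regular if $\lambda_\eps>0$, that is, if it is a regular value of $\|\nabla f\|$.
\\
\textit{\textbf{[Class, sink]}} The class of a connected component $K$ of $S_\eps$ is $K^+\cap K^-$. The union of all classes is denoted by $\mathcal R_\eps$. We call $K$ a sink if its class is all of $K^+$.

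\section{Assumptions and comparison to previous literature}
\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $f\in C^2(\R^d)$, $\|\nabla^2f\|\le L$, and $f(x)\to\infty$ as $\|x\|\to\infty$. The error level satisfies $0<\eps<\bar\eps:=\liminf_{\|x\|\to\infty}\|\nabla f(x)\|$.
\item[\textbf{(A2)}] $\gamma(n)=a(n+1)^{-\alpha}$, where $a>0$ and $1/2<\alpha\le1$.
\item[\textbf{(A3)}] The point $x_0$ is fixed. For some filtration $(\mathcal F_n)$, both $\eps_n$ and $M_{n+1}$ are $\mathcal F_{n+1}$-measurable, $\|\eps_n\|\le\eps$, and for all $v\in\R^d$,
\[
E\big[e^{\ip{v}{M_{n+1}}}\mid\mathcal F_n\big]\le\exp\big(\sigma^2(1+\|\nabla f(x_n)\|^2)\|v\|^2\big).
\]
\end{itemize}
We assume (A1) throughout, except in Theorem~\ref{thm:general}. It makes $S_\eps$ compact. By (\ref{eq:descent}), the value of $f$ on an $\eps$-path never exceeds $\max\{f(x(0)),\max_{S_\eps}f\}$, so futures of compact sets are compact.

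Every exact gradient trajectory enters $S_\eps$. Hence $K$ is a sink whenever $K^+$ meets no other component. This holds, for example, if $K$ is the only component inside a well of $f$ on whose rim $f$ is constant and $\|\nabla f\|>\eps$.

The first lemma shows that few error levels need to be excluded.

\begin{lemma}\label{lem:levels}
There is a set $\mathcal E\subset(0,\bar\eps)$ such that every $\eps\notin\mathcal E$ is regular and, for each component $K$ of $S_\eps$, the set $K^+$ is a trap for $f$ and $K^-$ is a trap for $-f$. If $f\in C^{d+1}$, then $\mathcal E$ has Lebesgue measure zero. If $f$ is real-analytic, then $\mathcal E\cap(0,\eps_1]$ is finite for each $\eps_1<\bar\eps$.
\end{lemma}
\begin{proof}
The regular levels form an open set. Let $I$ be one of its maximal intervals. For $\eps\in I$, the set $S_\eps$ is a compact $C^1$ manifold with boundary. It has finitely many components $K_1(\eps),\dots,K_m(\eps)$, and each is the closure of the connected open set $K_i^\circ(\eps):=K_i(\eps)\cap\{\|\nabla f\|<\eps\}$. For $\eps<\eps'$ in $I$, the set $S_{\eps'}$ deformation retracts onto $S_\eps$ along a smooth vector field that decreases $\|\nabla f\|$. So $m$ is constant on $I$, and we may label the components so that they increase with $\eps$.

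Write $i\to j$ at level $\eps$ if an $\eps$-path runs from $K_i^\circ(\eps)$ to $K_j^\circ(\eps)$. This relation grows with $\eps$, so it changes at no more than $m^2$ points of $I$. Let $\mathcal E$ consist of these points, for all $I$, together with the non-regular levels.

Let $\eps\notin\mathcal E$ and suppose that $K_i^+$ meets $K_j$. For $\eps'>\eps$ in $I$, the sets $K_i^\circ(\eps')$ and $K_j^\circ(\eps')$ are neighborhoods of $K_i(\eps)$ and $K_j(\eps)$. Thus $i\to j$ at every such level $\eps'$, and therefore at level $\eps$. Any two points of $K_j^\circ$ are joined by an $\eps$-path, obtained by traversing a smooth curve in $K_j^\circ$ slowly enough. Hence $K_j\subset K_i^+$. So $K_i^+\cap S_\eps$ is a union of components, and $K_i^+$ is a trap. Reversing time gives the claim for $K_i^-$.

The squares of non-regular levels are critical values of $\|\nabla f\|^2$. The critical values of a $C^d$ function on $\R^d$ form a null set \cite{Sard}, and an analytic function has finitely many critical values on a compact set. The last two claims follow.
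\end{proof}

\subsection{Relevance of our results}
\noindent
\textbf{(1)} Asymptotic results for non-diminishing errors are due to Solodov and Zavriev \cite{SZ}, Ramaswamy and Bhatnagar \cite{RB}, Tadi\'c and Doucet \cite{TD}, and Bolte, Le, Moulines and Pauwels \cite{BLMP}. The last two papers bound the size of the limit set by a power of $\eps$. None of them gives the speed at which this set is approached for a general non-convex objective.\\
\textbf{(2)} The rates known to us for biased gradients are of two kinds. Some need convexity or the Polyak--\L ojasiewicz inequality \cite{AS,BLMP,GV}. Others bound the gradient at the best iterate or at a random one \cite{AS,KMMW}. Our bounds concern the last iterate and the exact attractor.\\
\textbf{(3)} Without errors, the iterated logarithm rate is classical near a minimizer with positive definite Hessian \cite{Pel}. For general analytic objectives the rate depends on the \L ojasiewicz exponent \cite{Tad}. Theorem~\ref{thm:sa} shows that, for small $\eps>0$, the order of the rate no longer depends on it.\\
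\textbf{(4)} The theory of Bena\"im, Hofbauer and Sorin \cite{BHS05,BHS12} for set-valued mean-fields is qualitative. Nguyen and Yin \cite{NY} study rates near a limit point under local hypotheses on the mean-field. Theorem~\ref{thm:general} needs no hypothesis of this kind.\\
\textbf{(5)} Several of our tools are borrowed. The classes correspond to the control sets of Colonius and Kliemann \cite{CK}, who also use monotonicity in the size of the perturbation to exclude exceptional levels. Jumps of invariant sets under bounded noise are studied in \cite{LRR}, and the link between attraction rates and robustness in \cite{Gru}. Inequality (\ref{eq:normal}) below is the standard proximal criterion for invariance \cite{CLSW}. The use of almost everywhere differentiability in a parameter follows Struwe \cite{Str}. To our knowledge, the exponential attraction at every regular level, its exact exponent and the resulting rates are new.

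\section{Proof of stability and rates of convergence}
We begin with the points at which a path can wait on the boundary of a trap. The next two lemmas do not use the condition $f(x)\to\infty$, so they apply to $-f$ as well.

\begin{lemma}\label{lem:eigen}
Let $A$ be a trap and $y\in\partial A\cap S_\eps$. Then $\nu:=\nabla f(y)/\eps$ is a unit vector, and
\begin{itemize}
\item[(i)] $\nabla^2f(y)\,\nu=\lambda\nu$ for some $\lambda\ge0$;
\item[(ii)] $\dist(x,A)\ge\ip{x-y}{\nu}-o(\|x-y\|)$ as $x\to y$.
\end{itemize}
In particular, $\lambda\ge\lambda(A)\ge\lambda_\eps$.
\end{lemma}
\begin{proof}
If $\|\nabla f(y)\|<\eps$, then $y$ is interior to $S_\eps$, and hence to $A$. So $\|\nu\|=1$.

Fix $\theta\in(0,1)$. Every unit vector $u$ with $\ip u\nu>\theta$ satisfies $\|\nabla f(y)-\eps\theta u\|\le\eps\sqrt{1-\theta^2}$. Hence there is an open ball $B$ around $y$ in which motion with constant velocity $-\eps\theta u$ is an $\eps$-path, for all such $u$. Suppose that $z\in A\cap B$ and $\ip{z-y}\nu>\theta\|z-y\|$. This inequality remains true when $y$ is replaced by any nearby point $y'$. All such $y'$ can therefore be reached from $z$ and belong to $A$, which contradicts $y\in\partial A$. Since $\theta$ was arbitrary,
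\begin{equation}\label{eq:half}
\ip{z-y}{\nu}\le o(\|z-y\|)\qquad\text{as } z\to y,\ z\in A .
\end{equation}
A point $z\in A$ nearest to $x$ has $\|z-y\|\le2\|x-y\|$ and $\dist(x,A)\ge\ip{x-z}\nu$. This gives (ii).

The gradient of $\|\nabla f\|$ at $y$ is $w:=\nabla^2f(y)\nu$. Suppose that $w$ is not a non-negative multiple of $\nu$. Then $u:=\nu-w/\|w\|$ satisfies $\ip uw<0<\ip u\nu$. For small $s>0$ the point $y+su$ lies in $S_\eps$, and hence in $A$. This contradicts (\ref{eq:half}) and proves (i).
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:iss}
Let $A$ be a trap, let $0<c<\lambda(A)$, and let $Q$ be compact. There are $C,\delta>0$ such that every path in $Q$ with excess $\rho\le\delta$ and $\dist(x(0),A)\le\delta$ satisfies
\begin{equation}\label{eq:iss}
\dist(x(t),A)\le Ce^{-ct}\dist(x(0),A)+C\int_0^te^{-c(t-s)}\rho(s)\,ds .
\end{equation}
\end{lemma}
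\begin{proof}
For $x\notin A$, let $y$ be a nearest point of $A$, and put $D:=\|x-y\|$ and $\nu:=(x-y)/D$. The solution of $\dot z=-\nabla f(z)+\eps\nu$ that starts at $y$ stays in $A$, so it cannot come closer to $x$. Hence
\begin{equation}\label{eq:normal}
\ip{\nu}{\nabla f(y)}\ge\eps .
\end{equation}
We claim that there is $\theta>0$ such that, for $x\in Q\setminus A$,
\begin{equation}\label{eq:claim}
D\le\theta\ \text{ and }\ \|\nabla f(x)\|\le\eps+\theta\quad\Longrightarrow\quad\ip{\nu}{\nabla f(x)-\nabla f(y)}\ge cD .
\end{equation}
Otherwise there are counterexamples $x_k,y_k,\nu_k$ with $\theta=1/k$. Along a subsequence, $x_k$ and $y_k$ tend to a point $y_*\in\partial A\cap S_\eps$, and $\nu_k\to\nu_*$. By (\ref{eq:normal}), $\ip{\nu_*}{\nabla f(y_*)}\ge\eps\ge\|\nabla f(y_*)\|$. This forces $\nu_*=\nabla f(y_*)/\eps$. Lemma~\ref{lem:eigen} now gives
\[
\frac{\ip{\nu_k}{\nabla f(x_k)-\nabla f(y_k)}}{\|x_k-y_k\|}\longrightarrow\ip{\nu_*}{\nabla^2f(y_*)\nu_*}\ge\lambda(A)>c ,
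\]
a contradiction. The set $S_\eps\setminus A$ is compact, so after decreasing $\theta$ we may also assume that $\|\nabla f(x)\|>\eps$ whenever $0<D\le\theta$.

Now let $D(t):=\dist(x(t),A)$, an absolutely continuous function. If $y$ is nearest to $x(t)$, then $D(s)\le\|x(s)-y\|$ with equality at $s=t$. Thus, for almost every $t$ with $D(t)>0$, inequality (\ref{eq:normal}) gives
\begin{equation}\label{eq:Ddot}
\dot D=\ip\nu{\dot x}\le-\ip{\nu}{\nabla f(x)-\nabla f(y)}+\rho\le LD+\rho .
\end{equation}
Suppose that $0<D\le\theta$ and $\rho\le\theta/2$. By (\ref{eq:descent}), (\ref{eq:claim}) and (\ref{eq:Ddot}), there are two cases:
\[
\begin{array}{lll}
\|\nabla f(x)\|\le\eps+\theta:&\dot D\le-cD+\rho,&\frac d{dt}f(x)\le(\eps+\theta)\rho;\\[3pt]
\|\nabla f(x)\|>\eps+\theta:&\dot D\le LD+\rho,&\frac d{dt}f(x)\le-\eps\theta/2 .
\end{array}
\]
Put $\kappa:=2(L+c)/(\eps\theta)$ and $W:=De^{\kappa f(x)}$. In both cases $\dot W\le-cW+C_1\rho$, with $C_1$ independent of the path. This also holds almost everywhere on $\{D=0\}$, where $\dot W=0$. On $Q$, the factor $e^{\kappa f}$ lies between positive constants. Therefore (\ref{eq:iss}) holds, with some $C\ge1$, until $D$ first reaches $\theta$. If $\delta\le\theta/2$ and $C\delta(1+1/c)<\theta$, this never happens.
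\end{proof}

Next we turn the iterates into a path with small excess. Let $t(n):=\sum_{i<n}\gamma(i)$, and let $\bar\gamma(t):=\gamma(n)$ for $t\in[t(n),t(n+1))$. Define
\[
r(t):=\sqrt{\bar\gamma(t)\log(2+t)},\qquad r_n:=r(t(n)).
\]
If $\alpha<1$, then $\bar\gamma(t)\asymp t^{-\alpha/(1-\alpha)}$ and $r_n\asymp\sqrt{n^{-\alpha}\log n}$. If $\alpha=1$, then $\bar\gamma(t)\asymp e^{-t/a}$ and $r_n\asymp\sqrt{\log\log n/n}$. Constants in almost sure estimates may depend on the sample path.

\begin{lemma}\label{lem:path}
Under (A1)--(A3), the following hold almost surely. The iterates are bounded, and there is a bounded path $\tilde x$ with excess $O(r(t))$ such that $\|\tilde x(t(n))-x_n\|=O(r_n)$. If $M_n\equiv0$, the excess is $O(\bar\gamma(t))$ and $\tilde x(t(n))=x_n$.
\end{lemma}
\begin{proof}
Let $F:=\max_{S_\eps}f$. Choose a smooth non-decreasing $\psi$ that vanishes on $(-\infty,F]$ and has slope one on $[F+1,\infty)$. The function $U:=\psi\circ f$ has a bounded Hessian, and $\ip{\nabla U(x_n)}{\nabla f(x_n)+\eps_n}\ge0$. Moreover, $\|\nabla f\|^2\le2L(f-\min f)\le C(1+U)$. By (A3), $M_{n+1}$ has conditional mean zero and conditional second moment at most $C(1+U(x_n))$. Hence
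\[
E[1+U(x_{n+1})\mid\mathcal F_n]\le(1+C\gamma(n)^2)(1+U(x_n)).
\]
Since $\sum\gamma(n)^2<\infty$, the supermartingale convergence theorem shows that $U(x_n)$, and therefore $x_n$, is bounded almost surely.

Let $\bar x$ and $\Xi$ be the piecewise linear functions with $\bar x(t(n))=x_n$ and $\Xi(t(n))=\sum_{i<n}\gamma(i)M_{i+1}$. Put $\omega_j:=\max_{j\le t\le j+1}\|\Xi(t)-\Xi(j)\|$. For the moment, fix an integer $b$ and replace $M_{n+1}$ by zero whenever $\|x_n\|>b$. The steps that meet $[j,j+1]$ satisfy $\sum\gamma(n)^2=O(\bar\gamma(j))$. The maximal inequality for exponential supermartingales, applied to each coordinate, gives
\[
P(\omega_j>u)\le2d\exp\big(-u^2/(C_b\bar\gamma(j))\big).
\]
Take $u^2=2C_b\bar\gamma(j)\log j$ and apply the Borel--Cantelli lemma. Since $b$ is arbitrary, $\omega_j=O(r(j))$ almost surely for the original noise.

Let $\bar\Xi$ interpolate $\Xi$ linearly between integer times, and set $\tilde x:=\bar x+\Xi-\bar\Xi$. Both $\Xi-\bar\Xi$ and the derivative of $\bar\Xi$ are $O(r(t))$. On $[t(n),t(n+1))$,
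\[
\tfrac d{dt}\tilde x=-\nabla f(x_n)-\eps_n-\tfrac d{dt}\bar\Xi .
\]
This derivative is bounded, so $\|\tilde x(t)-x_n\|=O(r_n+\gamma(n))=O(r_n)$ on that interval. The bound on the excess follows because $\nabla f$ is Lipschitz. If $M_n\equiv0$, then $\tilde x=\bar x$ and only the term $O(\gamma(n))$ remains.
\end{proof}

\subsection{Main Results}
The first theorem applies to $\mathcal A_\eps$ at every level, and to each $K^+$ when $\eps\notin\mathcal E$.

\begin{theorem}\label{thm:flow}
Let $A=E^+$ be a trap, where $E\subset S_\eps$. Then $\lambda(A)$ is finite and is the exact exponent of attraction, in the following sense.
\begin{itemize}
\item[(a)] If $0<c<\lambda(A)$, there is $C$ such that
\[
\dist(x(t),A)\le Ce^{-ct}\dist(x(0),A)
\]
for all $\eps$-paths that start close enough to $A$. If $A=\mathcal A_\eps$, the starting point may range over any given compact set.
\item[(b)] If $c>\lambda(A)$, there are $\eps$-paths that start outside $A$, arbitrarily close to it, with $\dist(x(t),A)\ge\frac12e^{-ct}\dist(x(0),A)$ for all $t\ge0$.
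\end{itemize}
In particular, $\mathcal A_\eps$ attracts exponentially if and only if $\nabla^2f\,\nabla f$ has no zero on $\partial\mathcal A_\eps\cap S_\eps$. This holds at every regular level.
\end{theorem}
\begin{proof}
We first show that $\partial A\cap S_\eps\ne\emptyset$. The set $A$ is compact. Fix $z\in\partial A$ and $T>0$. Since paths can wait in $E$, there are $\eps$-paths of duration $T$ in $A$ whose endpoints tend to $z$. By the Arzel\`a--Ascoli theorem, a subsequence converges to an $\eps$-path in $A$ that ends at $z$. For a fixed error function, the solution map between two times is a homeomorphism that sends $A$ into $A$. It therefore sends interior points to interior points, so our path lies in $\partial A$. If $\partial A$ missed $S_\eps$, then by (\ref{eq:descent}) $f$ would decrease along this path at a positive rate independent of $T$. This is impossible for large $T$.

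The local statement in (a) is Lemma~\ref{lem:iss} with $\rho=0$. For $A=\mathcal A_\eps$, choose $\eta>0$ so that $S_{\eps+\eta}$ lies within distance $\delta$ of $S_\eps$. By (\ref{eq:descent}), every $\eps$-path meets $S_{\eps+\eta}$ by time $T=(f(x(0))-\min f)/(\eps\eta)$. Until then, its distance to $A$ grows by a factor of at most $e^{LT}$, by (\ref{eq:Ddot}). From then on the local statement applies.

For (b), take $y\in\partial A\cap S_\eps$ whose eigenvalue in Lemma~\ref{lem:eigen} is $\lambda(A)$. Let $x(t):=y+s(t)\nu$ with $s(t):=s_0e^{-ct}$. Then
\[
\dot x+\nabla f(x)=\big(\eps-(c-\lambda(A))s\big)\nu+o(s).
\]
So this is an $\eps$-path when $s_0>0$ is small. By Lemma~\ref{lem:eigen}(ii), $s(t)/2\le\dist(x(t),A)\le s(t)$.
\end{proof}

We now give the rates for the recursion (\ref{eq:gd}). In part (c), $V$ is any measure of performance, such as $\|\nabla f\|$ or the distance to the minimum set.

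\begin{theorem}\label{thm:sa}
Assume (A1)--(A3) and let $\eps$ be regular. If $\alpha=1$, assume that $2a\lambda_\eps>1$.
\begin{itemize}
\item[(a)] Almost surely, $\dist(x_n,\mathcal A_\eps)=O(r_n)$.
\item[(b)] If $\eps\notin\mathcal E$, then almost surely there is a component $K$ of $S_\eps$ with
\[
\dist(x_n,K^+)+\dist(x_n,K^-)=O(r_n).
\]
Thus $x_n$ converges to the class of $K$. If $K$ is a sink, the distance to this class is $O(r_n)$.
\item[(c)] Let $V$ be continuous and $\Phi(\eps):=\max_{\mathcal R_\eps}V$. For almost every regular $\eps$, almost surely,
\[
V(x_n)\le\Phi(\eps)+O(r_n).
\]
The constant $\Phi(\eps)$ is exact: noiseless runs, started at a late enough index, can make $\limsup V(x_n)$ arbitrarily close to it.
\end{itemize}
If $M_n\equiv0$, then $r_n$ may be replaced by $\gamma(n)$, provided that $a\lambda_\eps>1$ when $\alpha=1$.
\end{theorem}
\begin{proof}
Fix a sample path on which Lemma~\ref{lem:path} holds. The path $\tilde x$ stays in a compact set, and its excess $\rho$ tends to zero. By (\ref{eq:descent}), $\liminf\|\nabla f(\tilde x(t))\|\le\eps$. So there are times $\tau_k\to\infty$ along which $\tilde x$ converges to a point of some component $K$ of $S_\eps$. Choose $c\in(0,\lambda_\eps)$, with $c>1/(2a)$ if $\alpha=1$. The estimates on $\bar\gamma$ give
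\[
e^{-ct}+\int_0^te^{-c(t-s)}r(s)\,ds+\sup_{s\ge t}r(s)=O(r(t)).
\]

Apply Lemma~\ref{lem:iss} from a late time $\tau_k$. With $A=\mathcal A_\eps$ this proves (a). With $A=K^+$, which is a trap by Lemma~\ref{lem:levels}, it proves the first half of (b). For the second half, fix a large $t$ and run $\tilde x$ backwards from $\tau_k$ to $t$. This is a path for $-f$ with the same excess. Lemma~\ref{lem:iss}, applied to the trap $K^-$, gives for large $k$
\[
\dist(\tilde x(t),K^-)\le C\dist(\tilde x(\tau_k),K)+(C/c)\sup_{s\ge t}\rho(s).
\]
Letting $k\to\infty$ completes (b).

For (c), suppose that $\dist(x,K^+)<\eta$. Some $\eps$-path of duration $T\ge1$ runs from $K$ to a point $z$ with $\|x-z\|<\eta$. Adding $(t/T)(x-z)$ to it gives a path from $K$ to $x$ with excess $(1+L)\eta$. The same argument applies to $K^-$. Therefore (b) implies that $x_n\in\mathcal R_{\eps+Cr_n}$ for all large $n$. On each interval $I$ of regular levels, $\Phi$ is non-decreasing, and hence differentiable almost everywhere. At a point of differentiability outside the finite set $\mathcal E\cap I$,
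\[
V(x_n)\le\Phi(\eps+Cr_n)=\Phi(\eps)+O(r_n).
\]

To see that $\Phi(\eps)$ is exact, take $\eps'<\eps''<\eps$ in $I$ and $z\in\mathcal R_{\eps'}$ with $V(z)=\Phi(\eps')$. The construction above gives an $\eps''$-path from a component $K(\eps')$ through $z$ and back to $K(\eps')$. Closing it inside $K^\circ(\eps'')$ gives a periodic $\eps''$-path $p$. The points $x_n:=p(t(n))$ satisfy (\ref{eq:gd}) with $M_n\equiv0$ and $\|\eps_n\|\le\eps''+O(\gamma(n))$, which is at most $\eps$ for large $n$. They accumulate at $z$. Now let $\eps'\uparrow\eps$ and use the continuity of $\Phi$ at $\eps$.

If $M_n\equiv0$, repeat the proof with $\bar\gamma$ in place of $r$, taking $c>1/a$ when $\alpha=1$.
\end{proof}

\begin{remark}
At a regular level, $S_{\eps+\eta}$ lies within $O(\eta)$ of $S_\eps$. Lemma~\ref{lem:iss} with $\rho\equiv\eta$ then shows that $\mathcal A_{\eps+\eta}$ lies within $O(\eta)$ of $\mathcal A_\eps$. This is a Lipschitz counterpart of the semicontinuity theorem of \cite{BHS12}, on which the analysis in \cite{RB} relies.
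\end{remark}

With a constant step-size the recursion has its own attractor, and it approaches this attractor with no residual discretization error. Call a sequence a \emph{run} if it satisfies (\ref{eq:gd}) with $\gamma(n)\equiv\gamma$ and $M_n\equiv0$. In the next theorem, traps and the attractor $\mathcal A_{\eps,\gamma}$ are defined as in Section~\ref{sec:def}, with runs in place of $\eps$-paths.

\begin{theorem}\label{thm:const}
Let $\eps$ be regular, $0<\gamma<1/L$ and $0<c<\lambda_\eps$. For every compact trap $A$ there is $C$ such that
\[
\dist(x_n,A)\le C(1-\gamma c)^n\dist(x_0,A)
\]
for all runs that start close enough to $A$. The set $\mathcal A_{\eps,\gamma}$ is a compact trap, and for it $x_0$ may range over any given compact set.
\end{theorem}
\begin{proof}
Let $G(x):=x-\gamma\nabla f(x)$ and $\Delta_n:=f(x_n)-f(x_{n+1})$. Since $\nabla f$ is $L$-Lipschitz,
\begin{equation}\label{eq:drop}
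\Delta_n\ge\frac\gamma2\big(\|\nabla f(x_n)\|^2-\eps^2\big)+\frac{1-\gamma L}{2\gamma}\|x_{n+1}-x_n\|^2 .
\end{equation}
We follow the given run with a run inside $A$. Let $y_0\in A$ be nearest to $x_0$, and let $y_{n+1}$ be the point of $\overline B_{\gamma\eps}(G(y_n))$ nearest to $x_{n+1}$. Then $y_n\in A$. This ball contains $G(y_n)-\gamma\eps_n$, so $D_n:=\|x_n-y_n\|$ satisfies
\begin{equation}\label{eq:shadow}
D_{n+1}\le\|G(x_n)-G(y_n)\|\le2D_n .
\end{equation}
Choose $\theta\in(0,1)$ smaller than the distance from $A$ to $S_\eps\setminus A$. If $x_n\notin A$ and $D_n\le\theta$, then both terms on the right of (\ref{eq:drop}) are non-negative. We claim that, after decreasing $\theta$,
\begin{equation}\label{eq:good}
x_n,x_{n+1}\notin A,\quad D_n\le\theta,\quad\Delta_n\le\theta\quad\Longrightarrow\quad D_{n+2}\le(1-\gamma c)D_{n+1}.
\end{equation}

Otherwise, take counterexamples with $\theta\to0$. By (\ref{eq:drop}) and (\ref{eq:shadow}), along a subsequence the points $x_n,x_{n+1},y_n,y_{n+1}$ have a common limit $y\in\partial A$ with $\|\nabla f(y)\|=\eps$. Put $\nu:=\nabla f(y)/\eps$ and $w:=\nabla^2f(y)\nu$. Suppose that $w$ is not a non-negative multiple of $\nu$, and choose $u$ with $\ip uw<0<\ip u\nu$. For small $s>0$ the point $y+su$ lies in $S_\eps$, hence in $A$, and
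\[
\|y-G(y+su)\|=\gamma\eps+s\big(\gamma\ip uw-\ip u\nu\big)+o(s)<\gamma\eps .
\]
This makes $y$ an interior point of $A$, which it is not. So $w=\lambda\nu$ with $\lambda_\eps\le\lambda\le L$. Now $x_{n+1}-y_{n+1}$ is a positive multiple of $x_{n+1}-G(y_n)$, which tends to $\gamma\eps\nu$. By (\ref{eq:shadow}),
\[
\limsup D_{n+2}/D_{n+1}\le\|\nu-\gamma w\|=1-\gamma\lambda<1-\gamma c .
\]
This contradiction proves (\ref{eq:good}).

Only the indices before the run enters $A$ matter. As long as $D_n\le\theta$, at most $N$ of them have $\Delta_n>\theta$, where $N\theta$ bounds the oscillation of $f$ on the unit neighborhood of $A$. Use (\ref{eq:shadow}) for these indices and for the first step, and (\ref{eq:good}) for the rest. This gives $D_n\le C(1-\gamma c)^nD_0$ with $C:=(2/(1-\gamma c))^{N+1}$. If $D_0\le\theta/C$, induction shows that $D_n$ never exceeds $\theta$. This proves the local statement.

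By (\ref{eq:drop}), $f\le\max_{S_\eps}f+\gamma\eps^2/2$ on $\mathcal A_{\eps,\gamma}$, so this trap is compact. Also by (\ref{eq:drop}), for any $\eta>0$, runs from a compact set reach $S_{\eps+\eta}$ within a bounded number of steps. Each step at most doubles the distance to the trap. Taking $\eta$ small gives the global statement.
\end{proof}

\subsection{Rates for $GD$ implemented using $SPSA$}
The simultaneous perturbation scheme proposed in \cite{RB} keeps its sensitivity parameter $h$ constant. It estimates the gradient by
\[
\xi_n\,\frac{f(x_n+h\xi_n)-f(x_n-h\xi_n)}{2h},
\]
where the $\xi_n$ are independent and uniform on $\{-1,1\}^d$. By Taylor's formula this equals $\nabla f(x_n)+\eps_n+M_{n+1}$, where $M_{n+1}=(\xi_n\xi_n^T-I)\nabla f(x_n)$ and $\|\eps_n\|\le Lhd^{3/2}/2$. The noise has conditional mean zero and norm at most $d\|\nabla f(x_n)\|$, so (A3) follows from Hoeffding's lemma. Thus Theorem~\ref{thm:sa} applies with $\eps=Lhd^{3/2}/2$. It covers almost every small $h$ if $f\in C^{d+1}$, and every small $h$ if $f$ is analytic.

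\section{Sharpness of the results}
\subsection{The rate $r_n$ is attained for every objective}
\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:sa}, let the $M_n$ be independent standard normal vectors, and let $A$ be a trap as in Theorem~\ref{thm:flow}. There is a continuous map $b:\R^d\to\overline B_\eps(0)$ such that, for the errors $\eps_n=b(x_n)$, with positive probability $x_n$ converges to a point of $A$ and
\[
\limsup_{n\to\infty}\ \dist(x_n,A)/r_n>0 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:flow} there is $y\in\partial A\cap S_\eps$. Take $\nu$ and $\lambda$ from Lemma~\ref{lem:eigen}, and let $b(x)$ be the projection of $\lambda(x-y)-\nabla f(x)$ onto $\overline B_\eps(0)$. Since $\nabla^2f(y)\nu=\lambda\nu$, the vector being projected has norm $\eps+o(\|x-y\|)$. Hence $u_n:=x_n-y$ satisfies
\[
u_{n+1}=(1-\lambda\gamma(n))u_n-\gamma(n)M_{n+1}+\gamma(n)\,o(\|u_n\|).
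\]
Put $\beta:=0$ if $\alpha<1$ and $\beta:=1/(2a)$ if $\alpha=1$. Then $\beta<\lambda$, and
\[
\gamma(n)/\gamma(n+1)=1+(2\beta+o(1))\gamma(n),\qquad r_n/r_{n+1}=1+(\beta+o(1))\gamma(n).
\]

For large $N$, let $\zeta_n$, $n\ge N$, solve the same recursion without its last term, with $\zeta_N=0$. The variance $v_n$ of each coordinate obeys $v_{n+1}=(1-\lambda\gamma(n))^2v_n+\gamma(n)^2$, so $v_n\sim\gamma(n)/(2\lambda-2\beta)$. Let $\Pi_n:=\prod_{N\le i<n}(1-\lambda\gamma(i))$. The sequence $\zeta_n/\Pi_n$ has the law of a Brownian motion sampled at the times $s_n:=v_n/\Pi_n^2$. Here $s_{n+1}/s_n\to1$ and $\log s_n\sim2(\lambda-\beta)t(n)$. The law of the iterated logarithm therefore gives, almost surely,
\begin{equation}\label{eq:lil}
\|\zeta_n\|=O(r_n),\qquad\limsup\,\ip{\zeta_n}\nu/r_n=(\lambda-\beta)^{-1/2}.
\end{equation}

Let $w_n:=u_n-\zeta_n$. For each $\eta>0$, whenever $\|u_n\|$ is small enough,
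\begin{equation}\label{eq:w}
\|w_{n+1}\|\le(1-(\lambda-\eta)\gamma(n))\|w_n\|+\eta\gamma(n)\|\zeta_n\| .
\end{equation}
Restarting $\zeta$ from zero at a later index $N'$ changes its later values by at most $\|\zeta_{N'}\|$. So $\sup_{n\ge N}\|\zeta_n\|\to0$ almost surely as $N\to\infty$. Also, $u_N$ has a positive density and is independent of $\zeta$. Hence, for large $N$, with positive probability both $\|u_N\|$ and $\sup\|\zeta_n\|$ are as small as we wish.

On this event, (\ref{eq:w}) with $\eta=\lambda/2$ shows by induction that $\|w_n\|\le\max\{\|u_N\|,\sup\|\zeta_n\|\}$, and then that $u_n\to0$. Now (\ref{eq:w}) holds eventually for every $\eta\in(0,\lambda-\beta)$. Dividing it by $r_{n+1}$ gives $\limsup\|w_n\|/r_n\le C\eta/(\lambda-\beta-\eta)$. Thus $w_n=o(r_n)$. The theorem follows from (\ref{eq:lil}) and Lemma~\ref{lem:eigen}(ii).
\end{proof}

\subsection{Some error levels must be excluded}
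Fix $\eps\ge0$ and let $d=1$. Take a smooth even $f$ with $|f'|\le\eps$ on $[-1,1]$ and $f'(1+u)=\eps+\varphi(u)$ for $u\ge0$, where $\varphi(0)=0$ and $\varphi(u)>0$ for $u>0$. Then $\mathcal A_\eps=[-1,1]$. Under the constant error $-\eps$, a solution to the right of this interval has distance $u$ from it with $\dot u=-\varphi(u)$. If $\varphi$ is flat at zero, the decay is slower than every power of $t$. So any single level, including $\eps=0$, can be slow. Our theorems show that, for a given smooth $f$, the slow levels form a null set.

\section{Extensions and conclusions}
We turn to the second problem of \cite{RB}. Recall that a set-valued map is \emph{Marchaud} if it has a closed graph, non-empty compact convex values and at most linear growth. Let $H_\eps$, $0<\eps\le\eps_1$, be Marchaud maps on $\R^d$ such that, for some $k>0$,
\begin{equation}\label{eq:family}
H_\eps(x)+\overline B_\eta(0)\subset H_{\eps+k\eta}(x')\qquad\text{if }\|x-x'\|\le\eta\text{ and }\eps+k\eta\le\eps_1 .
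\end{equation}
One example is $H_\eps=H+\overline B_\eps(0)$ with $H$ Lipschitz. Another is $H_\eps(x)=\overline{co}\,H(\overline B_\eps(x))+\overline B_\eps(0)$, where $H$ is an \emph{arbitrary} Marchaud map and errors enter both its argument and its value.

Let $\mathcal A_\eps$ now be the set of endpoints of bounded solutions of $\dot x\in H_\eps(x)$ on $(-\infty,0]$. This is the global attractor whenever one exists. Consider the recursion
\[
x_{n+1}=x_n+\gamma(n)(y_n-M_{n+1}),\qquad y_n\in H_\eps(x_n),
\]
with $x_n$ adapted to $(\mathcal F_n)$.

\begin{theorem}\label{thm:general}
Assume (\ref{eq:family}), (A2) with $\alpha<1$, and the conditions on $M_{n+1}$ in (A3) with $\|x_n\|$ in place of $\|\nabla f(x_n)\|$. Suppose that $\mathcal A_{\eps_1}$ is bounded. Let $V$ be continuous and $\eta_n:=n^{-(1-\alpha)/d}+r_n$. Then for almost every $\eps$, almost surely on the event $\sup_n\|x_n\|<\infty$,
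\[
V(x_n)\le\sup_{\mathcal A_\eps}V+O(\eta_n),\qquad\dist(x_n,\mathcal A_\eps)=O(\eta_n^{\,q})\ \text{ for every }q<1/d .
\]
\end{theorem}
\begin{proof}
Construct $\tilde x$ as in Lemma~\ref{lem:path}. By (\ref{eq:family}), and since $\alpha<1$, it solves the inclusion of level $\eps+O(r_n)$ on $[t(n)/2,t(n)]$. Because $\tilde x$ is bounded, the pigeonhole principle gives integers $t(n)/2\le i<j\le t(n)$ with $\|\tilde x(i)-\tilde x(j)\|=O(t(n)^{-1/d})$. A correction that is linear in time closes $\tilde x|_{[i,j]}$ into a loop of level $\eps+O(\eta_n)$ based at $\tilde x(i)$. Repeat this loop throughout the past. Then follow $\tilde x$ from time $i$ to time $t(n)$, with another linear correction so as to end at $x_n$. This shows that $x_n\in\mathcal A_{\eps+C\eta_n}$ for all large $n$.

The function $\eps\mapsto\sup_{\mathcal A_\eps}V$ is non-decreasing, and finite on the interval where $\mathcal A_\eps\ne\emptyset$. The first bound follows at each point where it is differentiable.

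For the second bound, cover $\mathcal A_{\eps_1}$ by $O(2^{md})$ cubes of side $2^{-m}$. To each cube attach the infimum of the levels $\eps$ at which $\mathcal A_\eps$ meets it. By the Borel--Cantelli lemma, almost every $\eps$ is farther than $\theta_m:=2^{-md}m^{-2}$ from all these numbers, for all large $m$. For such $\eps$ and $m$, every cube that meets $\mathcal A_{\eps+\theta_m}$ also meets $\mathcal A_\eps$. So $\mathcal A_{\eps+\theta_m}$ lies within $\sqrt d\,2^{-m}$ of $\mathcal A_\eps$. It remains to take the largest $m$ with $\theta_m\ge C\eta_n$.
\end{proof}

In summary, at almost every error level $GD$ on a smooth objective approaches its attractor at the same order of speed as in the strongly convex case. The flatness of $f$ affects the exponent $\lambda(A)$ and the constants, which may deteriorate as $\eps\to0$.

Three questions remain open. First, our multiplicative constants come from compactness and are not explicit. Second, for a class that is not a sink we obtain the rate $r_n$ for the distances to $K^+$ and to $K^-$, but not for the distance to their intersection, since the two sets might meet tangentially. Third, we do not claim that the exponents in Theorem~\ref{thm:general} are optimal. In particular, we do not know whether every smooth non-gradient mean-field attains the rate $r_n$ at almost every error level.

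\end{document}
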